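# Arbitrarily tight uncertainty bounding schemes for large robust nonlinear SVM classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian kernel support vector machines whose training points are known only up to ellipsoidal uncertainty. We give a scheme that brackets, within any $\varepsilon$, the exact worst case value of a classifier of norm $B$. Its running time is polynomial in the dimension. Up to logarithmic factors in the exponent, it is exponential in $N=\min(1,\rho)^3B/\varepsilon$, where $\rho$ is the ratio of the radius of the ellipsoid to the bandwidth. This exponent is optimal under the tensor PCA conjecture, and it cannot fall below $N^{2/3}$ under the Exponential Time Hypothesis. Combined with stochastic subgradient steps, the scheme solves the exact robust training problem to any accuracy, at a cost independent of the number of samples. The main tool is a rounding of degree $t$ sum-of-squares relaxations with dimension-free error $O(1/t)$. It also lowers from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ the exponent for approximating the spectral norm of a symmetric tensor within $\varepsilon$ times its Frobenius norm.

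## 1 Introduction

Measured data are rarely exact, and often only the magnitude of the errors is known. Each sample is then better described by a set, typically an ellipsoid, than by a point. A worst case robust Support Vector Machine (SVM) is asked to classify the whole set correctly. For linear classifiers the worst point of an ellipsoid has a closed form, and training is a second order cone program [18].

With a nonlinear kernel the worst point solves a nonconvex problem, and the usual remedy is to enlarge the uncertainty in the feature space. Couellan and Jan [6] enclose the perturbations of random Fourier and Nyström features in norm balls. They ask when such bounds are tight, and give a condition that requires a large bandwidth. Balls in the feature space are also used in [13, 16, 21]. Yadav et al. [22] describe adversarial training of kernel machines in the input space as open, and treat it by linearization. None of these approximations can be refined to a prescribed accuracy. Exact methods take the worst point as a subroutine [4, 5], and the guarantees of [2] concern polynomials of degree at most two.

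The worst point problem contains the computation of the spectral norm of a symmetric tensor, with an error $\varepsilon$ relative to its Frobenius norm. For this task and the related problem on separable states, the algorithms we know of have at least $\varepsilon^{-2}$ in the exponent [9, 11, 17]. The semidefinite hierarchy of [11] provably needs that many levels. The same exponent comes out of a search over the $\varepsilon^{-2}$ directions on which the tensor depends most.

We show that the exponent can be taken linear in the inverse accuracy, for every ellipsoid, bandwidth and dimension. Section 3 states the exact robust model. Section 4 gives the bounding scheme and the resulting training algorithm. Section 5 gives conditional lower bounds for the bounding problem, one of which matches our exponent.

Our rounding reweights the solution of a semidefinite program, as in [3]. It reads moment bounds from the local optimality of the weight, as in the argmax method of Jeronimo, Wu and Xu [10, 11]. The new step is to optimize the shape of the weight as well as its centre. This controls quadratic forms in addition to linear ones, and gains a square in the error. The rate was suggested by the behaviour of third moments in stochastic localization [8].

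## 2 Notations

The following conventions are used throughout:

- $|x|$ is the Euclidean norm and $\|A\|$ the operator norm. For matrices and tensors, $\|T\|_F$ and $\langle T,T'\rangle$ are the Frobenius norm and inner product.
- $\|\nabla^jh\|_\infty$ is the supremum of the norm of the $j$-th derivative of $h$, as a multilinear form.
- For a polynomial $P(w)=\sum_j\langle P_j,w^{\otimes j}\rangle$ with symmetric tensors $P_j$, we put $\|P\|_{\ge3}=\sum_{j\ge3}\|P_j\|_F$.
- $\mathcal N(\mu,A)$ is the Gaussian distribution with mean $\mu$ and covariance $A$.
- $C$ and the constants in $O(\cdot)$ are absolute.
- Running times count arithmetic operations on real numbers. Elementary functions, eigenvalue decompositions and Gaussian sampling are treated as exact operations of polynomial cost.

## 3 Robust kernel SVM models: preliminaries

Let $k_\sigma(x,x')=e^{-|x-x'|^2/2\sigma^2}$, and let $\mathcal H$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$. For $i=1,\dots,L$ we are given a label $y_i\in\{-1,1\}$ and an ellipsoid
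$$\mathcal U_i=\{x_i+\Delta x:\ |\Sigma_i^{-1/2}\Delta x|\le\gamma_i\}\subset\mathbb R^n.$$
The exact robust SVM problem is
$$\min_{f\in\mathcal H,\ b\in\mathbb R}\ J(f,b)=\frac\lambda2\|f\|^2+\frac1L\sum_{i=1}^L\ \max_{x\in\mathcal U_i}\max\{0,\,1-y_i(f(x)+b)\}.\tag{1}$$
It is convex, but evaluating one term requires maximizing $-y_if$ over $\mathcal U_i$.

### The Gaussian feature space

For $\sigma=1$, the space $\mathcal H$ consists of the functions
$$f(x)=e^{-|x|^2/2}\sum_{j\ge0}\frac{\langle T_j,x^{\otimes j}\rangle}{\sqrt{j!}},\qquad\|f\|^2=\sum_{j\ge0}\|T_j\|_F^2<\infty,\tag{2}$$
with symmetric tensors $T_j$ [19]. The function $k_1(u,\cdot)$ has $T_j=e^{-|u|^2/2}u^{\otimes j}/\sqrt{j!}$. Translations preserve the norm, so expanding (2) at the origin gives
$$\|f\|_\infty\le\|f\|,\qquad\|\nabla f\|_\infty\le\|f\|,\qquad\|\nabla^jf\|_\infty\le C\|f\|\quad(j\le4).\tag{3}$$

### Gaussian vectors

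Let $X$ be Gaussian with covariance at most $\tau I$. The Poincaré and hypercontractive inequalities state that
$$\operatorname{Var}h(X)\le\tau\,\mathbb E|\nabla h(X)|^2,\qquad\mathbb E\,p(X)^4\le81\,(\mathbb E\,p(X)^2)^2\quad(\deg p\le2).\tag{4}$$
For $0\le\theta\le1/(4\tau)$ we also have
$$\mathbb E\,e^{\theta(|X|^2-\mathbb E|X|^2)}\le e^{4\theta^2\tau\,\mathbb E|X|^2}.\tag{5}$$
Indeed, in a basis where the coordinates are independent, with means $\mu_i$ and variances $a_i$,
$$\log\mathbb Ee^{\theta|X|^2}=\sum_i\Big(\frac{\theta\mu_i^2}{1-2\theta a_i}-\frac12\log(1-2\theta a_i)\Big)\le\frac{\theta\,\mathbb E|X|^2}{1-2\theta\tau}\le\theta(1+4\theta\tau)\,\mathbb E|X|^2.$$

### Semidefinite relaxations

Let $\mathcal C_D$ be the cone of polynomials $s_0+(1-|w|^2)s_1$ on $\mathbb R^d$, where $s_0$ and $s_1$ are sums of squares of degrees at most $D$ and $D-2$. A *pseudo-expectation* of degree $D$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$ that is nonnegative on $\mathcal C_D$ and has $\tilde{\mathbb E}1=1$. It *satisfies* $g\ge0$ if $\tilde{\mathbb E}[gp^2]\ge0$ whenever $\deg(gp^2)\le D$.

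We have $\mathcal C_D\,\mathcal C_{D'}\subset\mathcal C_{D+D'}$. By the S-lemma, $\mathcal C_2$ contains every quadratic that is nonnegative on the unit ball. If quadratics satisfy $0\le p\le q$ on the ball, it follows that
$$q^j-p^j=(q-p)\sum_{i<j}p^iq^{j-1-i}\in\mathcal C_{2j}.$$
Such inequalities may therefore be raised to powers and multiplied by squares under $\tilde{\mathbb E}$. We do so without comment.

Let $Y$ and $Y'$ be vectors of polynomials of degree at most $D/2$. If $\tilde{\mathbb E}\langle e,Y\rangle^2\le c|e|^2$ for all $e$, then Bessel's inequality holds:
$$\|\tilde{\mathbb E}[Y\otimes Y']\|_F^2\le c\,\tilde{\mathbb E}|Y'|^2.\tag{6}$$
To see this, take $e=\tilde{\mathbb E}[Y'_iY]$, apply Cauchy–Schwarz to $|e|^2=\tilde{\mathbb E}[Y_i'\langle e,Y\rangle]$, and sum over $i$. The same proof applies to true expectations.

## 4 Exact nonlinear robust SVM classification

Our main result bounds the worst case value from above and produces a perturbation that nearly attains the bound.

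**Theorem 4.1.** *Let $f=\sum_{l=1}^m\alpha_lk_\sigma(\hat x_l,\cdot)$ with $\|f\|\le B$, let $\mathcal U=\{x_0+\Delta x:|\Sigma^{-1/2}\Delta x|\le\gamma\}$, and let $0<\varepsilon\le B/2$. Put*
$$\rho=\frac{\gamma\|\Sigma^{1/2}\|}{\sigma},\qquad\bar\rho=\min(1,\rho),\qquad N=\frac{\bar\rho^{\,3}B}{\varepsilon},\qquad\Lambda=\log\frac{2B+\|\alpha\|_1}{\varepsilon}.$$
*In time $\mathrm{poly}(n,m,\log(2+\rho))\cdot\exp(O(\Lambda^4(1+N)))$ one can deterministically compute a number $\Gamma$, and draw a random point $x\in\mathcal U$, such that*
$$\max_{\mathcal U}f\ \le\ \Gamma\ \le\ \mathbb Ef(x)+\varepsilon.$$

Training follows by the oracle approach to robust optimization [4].

**Theorem 4.2.** *Let $\lambda,\varepsilon\in(0,1]$ and $\rho=\max_i\gamma_i\|\Sigma_i^{1/2}\|/\sigma$. Given random access to the samples, one can compute $(f,b)$ with $\mathbb EJ(f,b)\le\inf J+\varepsilon$ in time*
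$$\mathrm{poly}(n,\log(2+\rho))\cdot\exp\Big(O\Big(\Big(1+\frac{\bar\rho^{\,3}}{\varepsilon\sqrt\lambda}\Big)\log^4\frac2{\lambda\varepsilon}\Big)\Big).$$
*The function $f$ is a combination of $O(1/(\lambda\varepsilon^2))$ kernel functions.*

**Proof:** Put $B=\sqrt{2/\lambda}$. Since $J(0,0)=1$, we may restrict (1) to $\|f\|\le B$, and then by (3) to $|b|\le B+1$. This convex set lies within distance $2B$ of the origin.

Starting from the origin, perform $M=\lceil144B^2/\varepsilon^2\rceil$ steps. At each step, draw $i$ uniformly and apply Theorem 4.1 to $-y_if$ and $\mathcal U_i$ with accuracy $\varepsilon/2$. With the resulting point $x$, take a projected subgradient step, with step size $2B/(3\sqrt M)$, on
$$\psi(f,b)=\tfrac\lambda2\|f\|^2+\max\{0,1-y_i(f(x)+b)\}.$$
Conditionally on the past, $\mathbb E\psi\le J$ at every fixed argument, and $\mathbb E\psi\ge J-\varepsilon/2$ at the current iterate. The subgradients have norm at most $\lambda B+\sqrt2\le3$, so the average regret is at most $6B/\sqrt M\le\varepsilon/2$ [23]. By convexity, the average iterate has the stated accuracy.

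Each step shrinks the existing coefficients and adds at most one new coefficient, of modulus at most $1$. Hence $m\le M$ and $\|\alpha\|_1\le M$ in every call, which gives the running time. $\Box$

The next two subsections prove Theorem 4.1.

### 4.1 Rounding semidefinite relaxations via Gaussian vectors

We show that a polynomial system on the ball can be solved on average by a Gaussian vector of small covariance. Quadratic constraints suffer no loss, and the loss for the others does not depend on the dimension.

**Proposition 4.3.** *Let $g_1,\dots,g_{n_g}$ be polynomials on $\mathbb R^d$ of degree at most $K$, where $K\ge3$. Let $0<\tau\le1/(8K^2)$ and $0<r\le1$. A deterministic algorithm, running in time $\mathrm{poly}(n_g,\log(2/r))\,(d+1)^{O(1/\tau)}$, either fails or returns $\mu$ and $A$ such that $G\sim\mathcal N(\mu,A)$ satisfies*
$$A\preceq\tau I,\qquad\mathbb E|G|^2\le1,\qquad\mathbb E\,g_i(G)\ge-CK^3\tau\,\|g_i\|_{\ge3}\quad\text{for all }i.$$
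*It does not fail if the set $\{w:|w|\le1,\ g_i(w)\ge0\text{ for all }i\}$ contains a ball of radius $r$.*

Call a true or pseudo-expectation $\mathsf E$ *$\tau$-concentrated* if there is a symmetric matrix $Q$ with $\|Q\|_F=1$ such that $z=w-\mathsf Ew$ satisfies
$$\mathsf E\langle e,z\rangle^2\le\tau|e|^2,\qquad\mathsf E(z^\top Vz)^2\le\tau^2\|V\|_F^2+\tau\langle Q,V\rangle^2\tag{7}$$
for all vectors $e$ and symmetric matrices $V$.

**Lemma 4.4.** *Let $t\ge4$ be even and let $\tilde{\mathbb E}$ have degree at least $2t$. In time $(d+1)^{O(t)}$ one can find a quadratic $q$, with $5/8\le q\le1$ on the unit ball, such that*
$$\tilde{\mathbb E}'p=\tilde{\mathbb E}[q^{t-2}p]\big/\tilde{\mathbb E}[q^{t-2}]$$
*is $C/t$-concentrated.*

**Proof:** Let $\beta=40000$. Call a pair $(u,W)$ admissible if $|u|\le4$, $W$ is symmetric and $\|W\|\le1/2$. For such a pair put
$$z=w-u,\qquad q=1-\frac{z^\top(I+W)z}{100},\qquad Z=\tilde{\mathbb E}q^t,\qquad\Phi=Z\,e^{-\beta\|W\|_F^2}.$$
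On the ball, $5/8\le q\le1$. Hence $\Phi\le1$ and $Z\le\tilde{\mathbb E}q^{t-2}\le3Z$.

We start from $(0,0)$, where $\Phi\ge0.99^t$, and only make moves that at least double $\Phi$. There are therefore at most $t$ moves, and $\|W\|_F^2\le t$ throughout. Also $|u|\le3$ throughout, since otherwise $q\le0.98$ on the ball and $\Phi\le0.98^t$.

For quadratics $p$ and $h$ we use
$$\max_\pm\tilde{\mathbb E}(p\pm h)^t\ge\frac{t^2}4\,\tilde{\mathbb E}[p^{t-2}h^2],\qquad\tilde{\mathbb E}(p+h)^t\ge\tilde{\mathbb E}p^t+t\,\tilde{\mathbb E}[p^{t-1}h].\tag{8}$$
The first inequality follows by averaging the two binomial expansions, whose even terms are squares. The second holds because a nonnegative binary form is a sum of squares.

At each stage we make the first move below that applies. Each test is an eigenvalue problem, and each move leads to an admissible pair.

*Move 1: some unit vector $e$ has $\tilde{\mathbb E}'\langle e,z\rangle^2>\beta/t$.* Replace $u$ by $u\pm(I+W)^{-1}e/\sqrt t$, a step of length at most $1$. Then $q$ becomes
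$$q-c\pm\frac{\langle e,z\rangle}{50\sqrt t},\qquad0\le c\le\frac1{50t}.$$
On the ball $q-c\ge(1-\frac1{2t})q$, and $(1-\frac1{2t})^{t-2}\ge\frac12$. By (8), for one of the signs the new value of $Z$ is at least
$$\frac{t^2}4\cdot\frac12\cdot\frac{\beta/t}{2500\,t}\cdot Z=2Z.$$

*Move 2: $W$ has a unit eigenvector $e$ whose eigenvalue has modulus above $1/4$.* Move that eigenvalue towards zero by $1/2400$. Then $q$ changes by $\pm\langle e,z\rangle^2/240000$. As Move 1 does not apply,
$$0\le\tilde{\mathbb E}[q^{t-1}\langle e,z\rangle^2]\le3Z\beta/t.$$
By the second part of (8), the new value of $Z$ is at least $Z/2$. Meanwhile $\|W\|_F^2$ drops by at least $1/9600$, and $e^{\beta/9600}>4$.

*Move 3: some symmetric $V$ has $\|V\|_F^2+\langle W,V\rangle^2=(3\beta)^{-2}$ and $\tilde{\mathbb E}'(z^\top Vz)^2>6\beta/t^2$.* Here $\|W\|\le1/4$. Replace $W$ by $W\pm V$, so that $q$ changes by $\mp z^\top Vz/100$. By (8), one of the signs multiplies $Z$ by at least $6\beta/40000=6$. The quantity $\beta\|W\|_F^2$ grows by at most $1$, so $\Phi$ at least doubles.

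When no move applies, we have for all $e$ and $V$
$$\tilde{\mathbb E}'\langle e,z\rangle^2\le\frac\beta t|e|^2,\qquad\tilde{\mathbb E}'(z^\top Vz)^2\le\frac{54\beta^3}{t^2}\big(\|V\|_F^2+\langle W,V\rangle^2\big).$$
Take $Q=W/\|W\|_F$, or any $Q$ if $W=0$. Since $\|W\|_F^2\le t$, these bounds have the form (7), except that $z$ is not centred. Its mean $\bar z=\tilde{\mathbb E}'z$ satisfies $|\bar z|^2\le\beta/t$. Centring preserves the first bound. It adds $\bar z^\top V\bar z-2\bar z^\top Vz$ to $z^\top Vz$, and this polynomial has second moment at most $9\beta^2\|V\|_F^2/t^2$. $\Box$

**Proof of Proposition 4.3:** *Solving the relaxation.* Take an even $t=\Theta(1/\tau)$ large enough for Lemma 4.4 to give $\tau$-concentration, and let $D=2t+2K$. We seek, by the ellipsoid method, a pseudo-expectation of degree $D$ that satisfies all $g_i\ge0$ and whose $M\le(d+1)^D$ nonconstant moments lie in $[-1,1]$.

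Suppose the feasible set contains the ball of centre $w_0$ and radius $r$. Then the evaluations at the points $w_0+r\iota/D$, where $\iota\in\mathbb N^d$ and $\sum_i\iota_i\le D$, are solutions. The points $\iota$ are unisolvent for polynomials of degree at most $D$, so their moment vectors span a nondegenerate integer simplex. Scaling acts diagonally on moments, and translation acts with determinant $1$. The set of solutions thus has volume at least $(r/D)^{DM}/M!$, and the method finds a point of it within the stated time. If no point is found in that time, we declare failure.

*Rounding.* Apply Lemma 4.4. Since $q^{t-2}$ is a square, $\tilde{\mathbb E}'$ is a pseudo-expectation of degree $2K+4$ with $\tilde{\mathbb E}'g_i\ge0$. Return its mean $\mu$ and covariance $A$. Then $A\preceq\tau I$ and $|\mu|^2+\operatorname{tr}A\le1$.

The functional $\tilde{\mathbb E}'$ and the law of $G$ agree on quadratics. With $z=w-\mu$, the remainder of the second order Taylor expansion of $\langle T,w^{\otimes j}\rangle$ at $\mu$ is
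$$3\binom j3\int_0^1(1-\theta)^2\,\langle T,z^{\otimes3}\otimes\omega\rangle\,d\theta,\qquad\omega=(\mu+\theta z)^{\otimes(j-3)}.$$
It therefore suffices to prove, for both functionals $\mathsf E$, all $3\le j\le K$ and all $\theta\in[0,1]$, that
$$\|\mathsf E[z^{\otimes3}\otimes\omega]\|_F=O(\tau).\tag{9}$$

Let $\mathsf E$ be $\tau$-concentrated, and write $z\otimes z=Y+(z^\top Qz)Q$ with $Y\perp Q$. By (7), $\mathsf E\langle V,Y\rangle^2\le\tau^2\|V\|_F^2$ for all $V$. Applying (6) once to $Y$ and once to $z$ gives
$$\begin{aligned}\|\mathsf E[z^{\otimes3}\otimes\omega]\|_F^2&=\|\mathsf E[Y\otimes z\otimes\omega]\|_F^2+\|\mathsf E[z\otimes(z^\top Qz)\omega]\|_F^2\\&\le\tau^2\,\mathsf E\big[|z|^2\|\omega\|_F^2\big]+\tau\,\mathsf E\big[(z^\top Qz)^2\|\omega\|_F^2\big].\end{aligned}\tag{10}$$

Consider first $\tilde{\mathbb E}'$. On the ball we have $|\mu+\theta z|^2\le1$, so the factor $\|\omega\|_F^2$ can be dropped. By (7), the bound is then at most $\tau^2+\tau(\tau^2+\tau)\le3\tau^2$.

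For the Gaussian,
$$\mathbb E(z^\top Vz)^2=2\operatorname{tr}(VAVA)+\langle A,V\rangle^2,\qquad\|A\|_F^2\le\tau.$$
It is thus $2\tau$-concentrated, with $Q$ proportional to $A$. By (4), $\mathbb E|z|^4=O(1)$ and $\mathbb E(z^\top Qz)^4=O(\tau^2)$. By (5) and $x\le e^{x-1}$, we have $\mathbb E\|\omega\|_F^4\le e^{16K^2\tau}=O(1)$. Cauchy–Schwarz in (10) now gives (9). $\Box$

The consequence for tensors is immediate.

**Corollary 4.5.** *Let $T$ be a symmetric tensor of order $K\ge3$ on $\mathbb R^n$, and let $0<\varepsilon\le1$. Then $\|T\|_{\rm sp}=\max_{|w|\le1}|\langle T,w^{\otimes K}\rangle|$ can be computed within $\varepsilon\|T\|_F$ in deterministic time $\mathrm{poly}(n^K)\,(K/\varepsilon)^{O(K^3/\varepsilon)}$.*

**Proof:** Let $\|T\|_F=1$, and write $Te$ for the contraction of one index of $T$ with $e$. The quadratic form $e\mapsto\|Te\|_F^2$ has trace $1$. Restrict $T$ to the span of its eigenvectors with eigenvalue above $(\varepsilon/K)^2$. This changes $\|T\|_{\rm sp}$ by at most $\varepsilon$ and leaves at most $K^2/\varepsilon^2$ dimensions.

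Apply Proposition 4.3, with $\tau=\varepsilon/(8K^3)$ and $r=\varepsilon/(2K)$, to each single constraint $\pm\langle T,w^{\otimes K}\rangle\ge v$, where $v\in\varepsilon\mathbb Z\cap[-2,1]$. One of the signs succeeds if $v\le\|T\|_{\rm sp}-\varepsilon$. Conversely, by (5), any success gives
$$v-O(\varepsilon)\le\|T\|_{\rm sp}\,\mathbb E|G|^K\le\|T\|_{\rm sp}\,e^{K^2\tau}.$$
The largest successful $v$ is therefore within $O(\varepsilon)$ of $\|T\|_{\rm sp}$, and we rescale $\varepsilon$. $\Box$

### 4.2 Bounding feature uncertainties via Gaussian rounding

A Gaussian vector does not stay in the uncertainty set. When $\rho$ is small, we bring it back without changing its first two moments. For this we stop a Brownian motion, a device used for rounding in [1].

**Lemma 4.6.** *Let $\xi_t$ be a Brownian motion with $\xi_t\sim\mathcal N(\mu,tA)$, where $0\ne A\preceq\tau I$ and $r^2=\mathbb E|\xi_1|^2\le4$. Let $T$ be the first time at which $|\xi_t|=r$. Then $\mathbb ET=1$. For every smooth $h$ with bounded derivatives up to order four,*
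$$|\mathbb Eh(\xi_T)-\mathbb Eh(\xi_1)|\le C\tau\big(\|\nabla^3h\|_\infty+\|\nabla^4h\|_\infty\big).$$

**Proof:** Put $\nu=\operatorname{tr}A=r^2-|\mu|^2$. As an exit time from a bounded set, $T$ has exponential tails, which justifies optional stopping below. The martingale $|\xi_t|^2-|\mu|^2-\nu t$ equals $\nu(1-T)$ at time $T$. Before $T$, its quadratic variation grows at rate at most $16\tau$. Hence
$$\mathbb ET=1,\qquad\operatorname{Var}T\le16\tau/\nu^2.$$

Let $c=\|\nabla^3h\|_\infty+\|\nabla^4h\|_\infty$, let $\mathcal L=\frac12\langle A,\nabla^2\rangle$, and let $g=\mathcal Lh$. Then $|\nabla g|\le c\nu$ and $|\mathcal Lg|\le c\nu^2$. Itô's formula for $h(\xi_t)+(1-t)g(\xi_t)$, at times $T$ and $1$, gives
$$\mathbb Eh(\xi_T)-\mathbb Eh(\xi_1)=\operatorname{Cov}(T,g(\xi_T))+\mathbb E\int_1^T(1-t)\,\mathcal Lg(\xi_t)\,dt.$$
The last term has modulus at most $c\nu^2\operatorname{Var}T/2\le8c\tau$.

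By (4), $\operatorname{Var}g(\xi_1)\le c^2\nu^2\tau$. By Itô's formula and isometry,
$$\|g(\xi_T)-g(\xi_1)\|_{L^2}\le c\nu\sqrt{\tau\,\mathbb E|T-1|}+c\nu^2\sqrt{\operatorname{Var}T}\le6c\nu\sqrt\tau.$$
The covariance therefore has modulus at most $(4\sqrt\tau/\nu)\cdot7c\nu\sqrt\tau=28c\tau$. $\Box$

We now describe the scheme. Rescale so that $\sigma=1$ and $B=1$. It is enough to reach accuracy $O(\varepsilon)$. Let $S$ be the matrix $\gamma\Sigma^{1/2}$ with a zero column appended. Then $\|S\|=\rho$, and $\mathcal U$ is the image of both the unit ball and the unit sphere of $\mathbb R^{n+1}$ under $\xi\mapsto x_0+S\xi$. Put
$$R=2\sqrt{2\Lambda}+1\ge4,\qquad\delta=\varepsilon/R^2,\qquad K=\lceil60R^2\rceil,\qquad\tau=K^{-3}\min(1,\varepsilon/\bar\rho^{\,3}).$$

1. **Anchors.** For each $l$, compute a point of $\mathcal U$ whose distance to $\hat x_l$ is minimal up to an additive error $1$. This is a convex problem. Run steps 2–5 for each such *anchor*, after translating it to the origin. Then $\mathcal U=\{S\eta:|\bar\xi+\eta|=1\}$ for a unit vector $\bar\xi$.

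2. **Truncation.** With the tensors of (2), define the matrix $H$ by $e^\top He=\sum_{j=1}^Kj\|T_je\|_F^2$. Let $\Pi$ be the projection onto its eigenvectors with eigenvalue above $(\varepsilon/6R)^2$. Put
$$F(x)=\sum_{j\le K}\frac{\langle T_j,(\Pi x)^{\otimes j}\rangle}{\sqrt{j!}},\qquad f_0(x)=e^{-|x|^2/2}F(x).$$

3. **Guesses.** Enumerate $s\in\delta\mathbb Z\cap[0,R^2]$, $v\in\varepsilon\mathbb Z\cap[-4,1]$, and all $\kappa\ge\varepsilon/\rho$ with $\kappa^2=4(1+\delta)^{-i}$, $i=0,1,\dots$ For $\eta\in\mathbb R^{n+1}$ define
$$a(\eta)=\frac{|\eta|^2}{\kappa^2},\qquad\ell(\eta)=-\frac{2\langle\bar\xi,\eta\rangle}{\kappa^2},\qquad P(\eta)=e^{-s/2}F(S\eta),\qquad|\eta|_\circ^2=\frac{a(\eta)+|S\eta|^2}{s+2}.$$

4. **Dimension reduction.** For the Euclidean structure $|\cdot|_\circ$, the form $|S\eta|^2$ has its eigenvalues in $[0,s+2]$. Group its eigenspaces into blocks whose eigenvalues differ by at most $\delta$. In each block, take the kernel of $\eta\mapsto(\Pi S\eta,\ell(\eta))$. Keep its orthogonal complement in the block, and one line of the kernel if it is nonzero. Let $\mathcal V$ be the sum of the spaces kept.

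5. **Relaxation.** Apply Proposition 4.3 on $(\mathcal V,|\cdot|_\circ)$, with $r=(\varepsilon/((2+\rho)R))^C$, to the system
$$|a(\eta)-1|\le3\delta,\qquad\big||S\eta|^2-s\big|\le3\delta,\qquad(\ell(\eta)-1)^2\le9\delta^2,\qquad P(\eta)\ge v.\tag{11}$$

6. **Output.** Let $\hat v$ be the largest among the successful levels $v$ and the values of $f$ at the anchors and at the centre of $\mathcal U$. Return $\Gamma=\hat v+7\varepsilon$.

**Proof of Theorem 4.1:** *(a) The truncation is accurate.* By (2), $\|f_0\|\le1$. We claim that
$$|f(x)-f_0(x)|\le2\varepsilon\qquad\text{for }|x|\le6R.\tag{12}$$
By Cauchy–Schwarz, the terms $j>K$ of (2) contribute at most $2^{-K/2}e^{|x|^2/2}\le\varepsilon$. Likewise, the derivative of $\sum_{j\le K}\langle T_j,x^{\otimes j}\rangle/\sqrt{j!}$ along a vector $e$ is at most $(e^\top He)^{1/2}e^{|x|^2/2}$ in modulus. For $e=x-\Pi x$ we have $e^\top He\le\varepsilon^2$. Integrating along the segment from $\Pi x$ to $x$, where the norm never exceeds $|x|$, gives (12).

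*(b) The bound is valid.* Let $f^*=\max_{\mathcal U}f$. If the value at the centre is at least $f^*-2\varepsilon$, then $\Gamma\ge f^*$. Otherwise there is $x^*\in\mathcal U$ with
$$f(x^*)\ge f^*-2\varepsilon,\qquad|f(x^*)|\ge\varepsilon.$$
Indeed, if $|f^*|\ge\varepsilon$ we take a maximizer. If not, $f$ takes the value $-\varepsilon$ between the centre and a maximizer.

Since $|f(x^*)|\ge\varepsilon$, the point $x^*$ is within $\sqrt{2\Lambda}$ of some $\hat x_l$, and so within $R$ of the corresponding anchor. Take this anchor as the origin. If $|x^*|\le\varepsilon$, its value is at least $f^*-3\varepsilon$ and we are done.

Otherwise write $x^*=S\eta^*$ with $|\bar\xi+\eta^*|=1$. Then $\varepsilon/\rho\le|\eta^*|\le2$ and $\ell(\eta^*)=a(\eta^*)$. For one of the guesses,
$$1-\delta\le a(\eta^*)\le1,\qquad\big||x^*|^2-s\big|\le\delta,\qquad f(x^*)-5\varepsilon<v\le f(x^*)-4\varepsilon.$$
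For this guess $|\eta^*|_\circ^2\le(s+1+\delta)/(s+2)$, and (12) gives $P(\eta^*)\ge f(x^*)-3\varepsilon\ge v+\varepsilon$.

In each block, replace the kernel component of $\eta^*$ by a vector of equal length on the chosen line. The resulting $\eta'\in\mathcal V$ has the same values of $\ell$, $P$ and $|\cdot|_\circ$. The value of $|S\eta|^2$ changes by at most $\delta$, and hence so does that of $a$.

Thus $\eta'$ satisfies (11) and $|\eta|_\circ^2\le1$ with slack at least $\delta^2$. On the unit ball of $\mathcal V$, all the functions involved have Lipschitz constants polynomial in $(2+\rho)R/\varepsilon$. For $P$ this follows from (13) below. The feasible set therefore contains a ball of radius $r$, the call succeeds, and $\Gamma\ge f^*$.

*(c) A successful call yields a good Gaussian vector.* Consider any successful call, whether or not its guesses are correct. Since $|S\eta|^2\le\rho^2\kappa^2a(\eta)$ and $\kappa\le2$,
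$$|S\eta|\le\min(1,2\rho)\sqrt{s+2}\,|\eta|_\circ.$$
By Cauchy–Schwarz, the coefficient tensors of $P$ satisfy
$$\sum_j\|P_j\|_F\le e^{-s/2}\sum_j\frac{(s+2)^{j/2}\|T_j\|_F}{\sqrt{j!}}\le3,\qquad\|P\|_{\ge3}\le24\bar\rho^{\,3}.\tag{13}$$

Let $\eta$ be the Gaussian vector returned. It satisfies the quadratic constraints of (11) in expectation, and $\mathbb EP(\eta)\ge v-O(\varepsilon)$. The vector $X=S\eta$ has covariance at most $8\bar\rho^2R^2\tau I$, and $\mathbb E|X|^2\le8\bar\rho^2R^2$.

Put $\omega=e^{(|X|^2-\mathbb E|X|^2)/2}$. Jensen's inequality gives $\mathbb E\omega\ge1$, and (5) gives $\mathbb E\omega^2\le1+O(\bar\rho^4R^4\tau)$. By (3) and (4), $\operatorname{Var}f_0(X)=O(\bar\rho^2R^2\tau)$. Hence
$$\mathbb EP(\eta)=e^{(\mathbb E|X|^2-s)/2}\big(\mathbb E\omega\ \mathbb Ef_0(X)+\operatorname{Cov}(\omega,f_0(X))\big)=\mathbb Ef_0(X)+O(\delta+\bar\rho^{\,3}R^4\tau),$$
and therefore
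$$\mathbb Ef_0(X)\ge v-O(\varepsilon).\tag{14}$$
We next turn $X$ into a point $x\in\mathcal U$ with $\mathbb Ef(x)\ge v-O(\varepsilon)$.

*(d) Return to the ellipsoid when $\rho\ge1$.* Write $a=a(\eta)$ and $\ell=\ell(\eta)$. Put $\theta=\ell/a$, with $\theta=0$ if $\eta=0$. Then $|\bar\xi+\theta\eta|=1$, so $x=\theta X$ lies in $\mathcal U$.

Here $\tau=\varepsilon/K^3$, so both $\eta/\kappa$ and $X$ have covariance at most $(s+2)\tau I\preceq\delta I$. From (4) and (11),
$$|\mathbb Ea-1|\le3\delta,\quad\mathbb E(a-1)^2=O(\delta),\quad\mathbb E(\ell-1)^2\le9\delta^2,\quad\mathbb E|X|^2\le2R^2,\quad\operatorname{Var}|X|^2=O(R^2\delta).$$
Let $g(X)=\langle X,\nabla f_0(X)\rangle$. For every outcome,
$$|f_0(\theta X)-f_0(X)-(1-a)g(X)|\le C(1+|X|^2)\big((a-1)^2+|\ell-1|\big).\tag{15}$$
If $|a-1|$ and $|\ell-1|$ are at most $1/2$, this follows from Taylor's formula, (3), and the identity
$$\theta-1=(1-a)+\frac{(1-a)^2+(\ell-1)}a.$$
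Otherwise the last factor in (15) is at least $1/4$, and the left side is at most $2+|a-1||X|$.

By Cauchy–Schwarz and (4), the right side of (15) has expectation $O(R^2\delta)=O(\varepsilon)$. Since $|\nabla g(X)|\le C(1+|X|)$, we have $\operatorname{Var}g(X)=O(R^2\delta)$. Thus
$$\mathbb E[(1-a)g(X)]=\mathbb E(1-a)\,\mathbb Eg(X)-\operatorname{Cov}(a,g(X))=O(R\delta).$$
Finally, by Chebyshev's inequality, $|\theta|\le3$ and $|X|\le2R$ except with probability $O(\delta)$. Now (12) and (14) give $\mathbb Ef(x)\ge v-O(\varepsilon)$.

*(e) Return to the ellipsoid when $\rho<1$.* The Gaussian vector $\bar\xi+\eta$ has covariance at most $8R^2\tau I$, and
$$\mathbb E|\bar\xi+\eta|^2=1+\kappa^2\,\mathbb E(a-\ell)\le1+24\delta.$$
Apply Lemma 4.6 with $\xi_1$ distributed as $\bar\xi+\eta$ and with $h(\xi)=f_0(S(\xi-\bar\xi))$. If the covariance is zero, take $T=1$ instead. By (3), the third and fourth derivatives of $h$ are $O(\rho^3)$. Hence
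$$\mathbb Eh(\xi_T)\ge\mathbb Ef_0(X)-O(\rho^3R^2\tau)\ge v-O(\varepsilon).$$

Sample the path at the multiples of $\varepsilon^2$ up to time $1+1/\varepsilon$. Project these points onto the unit ball, map them to $\mathcal U$ by $\xi\mapsto S(\xi-\bar\xi)$, and let $x$ be the one with the largest value of $f$.

We have $\mathbb P(T>1/\varepsilon)\le\varepsilon$. At the first multiple of $\varepsilon^2$ after $T$, the path is at expected distance at most $2\varepsilon$ from $\xi_T$, and $\xi_T$ is within $12\delta$ of the unit ball. The function $h$ is $1$-Lipschitz and bounded by $1$, and (12) holds on all of $\mathcal U$. Hence again $\mathbb Ef(x)\ge v-O(\varepsilon)$.

We return the point associated with $\hat v$. It satisfies $\Gamma\le\mathbb Ef(x)+O(\varepsilon)$.

*(f) Cost.* With $\alpha'_l=\alpha_le^{-|\hat x_l|^2/2}$, the matrix of step 2 is
$$H=\sum_{l,l'}\alpha'_l\alpha'_{l'}\Big(\sum_{j<K}\frac{\langle\hat x_l,\hat x_{l'}\rangle^j}{j!}\Big)\hat x_l\hat x_{l'}^\top.$$
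The coefficients of $P$ on $\mathcal V$ are also computed directly from the $\hat x_l$, so the tensors $T_j$ are never formed.

Since $\operatorname{tr}H\le K$, the rank of $\Pi$ is at most $36KR^2/\varepsilon^2$. There are $O(R^2/\delta)$ blocks, so $\dim\mathcal V\le e^{O(\Lambda)}$. There are at most $m\,e^{O(\Lambda)}\log(2+\rho)$ calls to Proposition 4.3, each with $1/\tau=O(\Lambda^3(1+N))$. This gives the stated time. $\Box$

## 5 A word on the optimality of the running time

We finally ask whether a faster scheme can be equally tight. The *bounding problem* is to compute $\Gamma$ with $\max_{\mathcal U}f\le\Gamma\le\max_{\mathcal U}f+\varepsilon$, by any method. We use two hypotheses.

The Exponential Time Hypothesis (ETH) states that 3-SAT formulas of size $s$ cannot be decided in time $e^{o(s)}$.

For the second, let $G$ be the symmetrization of an $n\times n\times n$ array of independent standard Gaussians, and let $u$ be uniform on the unit sphere. The *tensor PCA conjecture*, in the form we need, concerns all constants $c,\nu>0$. It states that no algorithm running in time $\exp(O(n^{1-\nu}))$ distinguishes $G$ from $G+c\sqrt n\,u^{\otimes3}$ with error probability tending to zero. This is the low signal end of the conjectured trade-off between signal and running time [12, 20].

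**Proposition 5.1.** *Let $\nu>0$ and $\sigma=1$.*

1. *Under the tensor PCA conjecture, the bounding problem cannot be solved in time $\mathrm{poly}(n,m,e^\Lambda)\exp(O(N^{1-\nu}))$. This holds for balls of any prescribed radius $\rho=\rho(n)$ between $n^{-O(1)}$ and $n^{O(1)}$.*
2. *Under ETH, it cannot be solved in deterministic time $\mathrm{poly}(n,m,e^\Lambda)\exp(O(N^{2/3-\nu}))$, even for the unit ball.*

**Proof:** For a symmetric tensor $T$ of order $K\in\{3,4\}$, let $f_T(x)=e^{-|x|^2/2}\langle T,x^{\otimes K}\rangle$. By (2), $\|f_T\|=\sqrt{K!}\,\|T\|_F$.

The map $u\mapsto e^{|u|^2/2}k_1(u,\cdot)$ is smooth with values in $\mathcal H$, and its partial derivatives at $0$ are the monomials multiplied by $e^{-|x|^2/2}$. Replace each derivative by a finite difference of step $h\le1$, which has error $O(h)$ in norm. This approximates $f_T$ in norm within $O(hn^K\|T\|_F)$ by a kernel expansion with
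$$m=O(n^K),\qquad\|\alpha\|_1=O\big((n/h)^K\|T\|_F\big).$$
We take $h$ inverse polynomial in $n$, small enough that this error is negligible below. Then $\Lambda=O(\log n)$ in both cases.

1. For $K=3$, the maximum of $f_T$ on the ball of centre $0$ and radius $\rho$ is $c_\rho\|T\|_{\rm sp}$, where
$$c_\rho=\max_{0\le r\le\rho}r^3e^{-r^2/2}=\Theta(\bar\rho^{\,3}).$$
With probability tending to one, $\|G\|_F\le2n^{3/2}$ and, by a net argument, $\|G\|_{\rm sp}\le C_0\sqrt n$ for an absolute constant $C_0$. With $c=2C_0+3$, the planted tensor then has spectral norm at least $(C_0+3)\sqrt n$. Accuracy $\varepsilon=c_\rho\sqrt n$ thus distinguishes the two cases. We may take $B=\Theta(n^{3/2})$, so $N=\Theta(n)$.

2. We use the quasilinear PCP theorem [7], followed by the linear size reductions of [15]. They map a formula of size $s$ to a bounded degree graph on $n=s\,\mathrm{polylog}(s)$ vertices and a number $a_0=\Theta(n)$. The independence number is at most $a_0$ if the formula is unsatisfiable. Otherwise it is at least $(1+c)a_0$, for a constant $c>0$.

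   By the Motzkin–Straus theorem [14], the inverse of the independence number is the minimum on the unit sphere of
$$p(x)=\sum_ix_i^4+2\sum_{\text{edges }ij}x_i^2x_j^2.$$
The tensor $T$ of the form $|x|^4/a_0-p(x)$ has $\|T\|_F=O(\sqrt n)$. The maximum of $f_T$ on the unit ball is $0$ in the first case and $\Omega(1/n)$ in the second. So an instance with $N=O(n^{3/2})$ decides the formula. $\Box$

Tightness therefore places no condition on the bandwidth, which only affects the cost. Once $\sigma$ exceeds the radius of the ellipsoid, doubling it divides $N$ by eight at fixed $B$, although a larger $B$ may then be needed to separate the classes. Under the tensor PCA conjecture, no scheme has an exponent $N^{1-\nu}$, for any of these radii.

The constants in Lemma 4.4 are large, so our results concern complexity and do not yet give a practical solver. Proposition 5.1 applies to bounding the worst case of a given classifier. We do not know whether Problem (1) can be solved faster without doing so, or whether ETH alone forces the exponent $N^{1-o(1)}$.
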